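# A SHORT PROOF OF THE CONDITION NUMBER ESTIMATE FOR THE CONJUGATE GRADIENT METHOD WITH A SYMMETRIC INDEFINITE PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric saddle point systems are considered whose leading block is positive semidefinite, and positive definite on the kernel of the constraint. After suitable scaling, the preconditioner of Schöberl and Zulehner makes such a system symmetric and positive definite in a non-standard scalar product. Its condition number is known to be at most $(3+\sqrt5)\,\beta/\alpha$, where $\alpha$ and $\beta$ measure the quality of the two preconditioner blocks. This estimate underlies the work of Herzog and Sachs on constrained optimal control. It is derived here from one identity and the Cauchy–Schwarz inequality. Under the same assumptions, the argument lowers the constant $3+\sqrt5$ to $4$, which is best possible.

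**Key words.** preconditioned conjugate gradient method, saddle point problems, non-standard inner product, eigenvalue bounds, optimal control of PDEs

**AMS subject classifications.** 65F08, 65F10, 49M15

## 1. Introduction.

Since the work of Bramble and Pasciak [3], it has been known that the indefinite system

$$
\mathcal K\begin{pmatrix}x\\ q\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},\qquad
\mathcal K=\begin{pmatrix}A&B^\top\\ B&0\end{pmatrix},
\tag{1.1}
$$

can be solved by conjugate gradients, provided that preconditioner and scalar product are chosen together. Their construction needs a positive definite $A$. Schöberl and Zulehner [9] treated a semidefinite $A$ which is definite on $\ker B$, using a block factorization that goes back to Bank, Welfert and Yserentant [2]. Herzog and Sachs [6] applied the resulting method to the Newton systems of control constrained and regularized state constrained problems. The theorem behind their estimates is [6, Theorem 2.2 and Corollary 2.3], which is quoted there from [9] without proof.

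We give a complete and elementary proof of this theorem. The quadratic form of the preconditioned matrix is written as three squares minus one square, see (2.7). Grouping these terms in two ways bounds the form from below by each of the two blocks of the scalar product. Discarding the negative square leads to the upper bound. Thus positivity and both spectral bounds come from the same formula.

The closest earlier work is the original proof in [9]. It obtains the upper bound from Zulehner's theory [11] for definite $A$ by a perturbation argument. For the lower bound it analyzes a generalized eigenvalue problem, and the constant $3+\sqrt5$ results from estimating the root of a quadratic equation. The proof below needs no external spectral result, perturbation, eigenvalue equation or root estimate. From [9] we retain the observation that the scalar product matrix is the difference between the preconditioner and $\mathcal K$, the use of a splitting along $\ker B$, and the routine scaling argument of Theorem 2.1.

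Several other analyses are related. Notay [8] and Chen and Wu [4] study block factorization preconditioners for definite $A$; the latter also work with the block diagonal difference just mentioned. Greif, Liesen and Ramme [5] compare block triangular variants of the Bramble–Pasciak method. Krendl, Simoncini and Zulehner [7] obtain sharp bounds for block diagonal preconditioners from the eigenvalue equations, and our extremal example is modeled on theirs. Tani and Simoncini [10] refine the spectral estimates for indefinite preconditioners in a non-standard inner product. The full texts of [9] and [10] were not at hand during the writing, and the account of [9] given here is from memory. The contribution claimed is therefore the proof, and no priority is claimed for the improved bounds.

Section 2 contains the entire proof of the theorem. Section 3 recovers the estimates of [6] for the three classes of control problems. Section 4 shows that the argument also yields the optimal spectral interval, and Section 5 concludes.

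**Assumptions.** Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times n}$ with $m\ge1$. Let $\mathcal X$ and $\mathcal Q$ be symmetric positive definite matrices of orders $n$ and $m$. As in [6], we assume that there are positive constants $\|a\|$, $\alpha_0$, $\|b\|$, $k_0$ with

$$A=A^\top,\qquad 0\preceq A\preceq\|a\|\,\mathcal X, \tag{1.2a}$$

$$x^\top Ax\ge\alpha_0\,x^\top\mathcal Xx\quad\text{for all }x\in\ker B, \tag{1.2b}$$

$$k_0^2\,\mathcal Q\preceq B\mathcal X^{-1}B^\top\preceq\|b\|^2\mathcal Q. \tag{1.2c}$$

These imply $\alpha_0\le\|a\|$ unless $\ker B=\{0\}$. In that case (1.2b) is void, and we choose $\alpha_0\le\|a\|$. Finally, $\widehat{\mathcal X}$ and $\widehat{\mathcal Q}$ are symmetric positive definite matrices such that

$$
(1-q_X)\widehat{\mathcal X}\preceq\mathcal X\preceq\widehat{\mathcal X},\qquad
(1-q_Q)\widehat{\mathcal Q}\preceq\mathcal Q\preceq\widehat{\mathcal Q},\qquad q_X,q_Q\in[0,1).
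\tag{1.3}
$$

**Notation.** The symbols $\preceq$ and $\prec$ denote the semidefinite and the strict ordering of symmetric matrices. For $M\succ0$ we write $\|x\|_M^2=x^\top Mx$. The condition number $\kappa$ is the ratio of the largest to the smallest eigenvalue.

## 2. Preconditioned Condition Number.

Given symmetric positive definite $\widehat A$ and $\widehat S$, put

$$
S=B\widehat A^{-1}B^\top,\qquad E=\widehat A-A,\qquad C=S-\widehat S .
$$

The preconditioner and the candidate for the scalar product matrix are

$$
\widehat{\mathcal K}=\begin{pmatrix}\widehat A&B^\top\\ B&C\end{pmatrix},\qquad
\mathcal D=\widehat{\mathcal K}-\mathcal K=\begin{pmatrix}E&0\\0&C\end{pmatrix}.
\tag{2.1}
$$

The Schur complement of $\widehat A$ in $\widehat{\mathcal K}$ is $-\widehat S$, so $\widehat{\mathcal K}$ is invertible. The following two statements contain Theorem 2.2 and Corollary 2.3 of [6].

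**THEOREM 2.1.** *Assume (1.2) and (1.3). Let $\widehat A=\sigma^{-1}\widehat{\mathcal X}$ and $\widehat S=(\sigma/\tau)\widehat{\mathcal Q}$, where*

$$
0<\sigma<\frac1{\|a\|},\qquad \tau>\frac{1}{(1-q_X)(1-q_Q)\,k_0^2}.
\tag{2.2}
$$

*Then $\alpha=\sigma(1-q_X)\alpha_0$ and $\beta=\tau\|b\|^2$ satisfy $0<\alpha\le1<\beta$, and*

$$
0\preceq A\prec\widehat A,\qquad
x^\top Ax\ge\alpha\,x^\top\widehat Ax\ \text{ on }\ker B,\qquad
\widehat S\prec S\preceq\beta\widehat S .
\tag{2.3}
$$

*Proof.* We have $A\preceq\|a\|\widehat{\mathcal X}=\sigma\|a\|\widehat A\prec\widehat A$. On $\ker B$, we have $x^\top Ax\ge\alpha_0(1-q_X)\,x^\top\widehat{\mathcal X}x=\alpha\,x^\top\widehat Ax$. Inverting (1.3) gives $(1-q_X)\mathcal X^{-1}\preceq\widehat{\mathcal X}^{-1}\preceq\mathcal X^{-1}$. Since $S=\sigma B\widehat{\mathcal X}^{-1}B^\top$, it follows that

$$
\widehat S\prec\sigma(1-q_X)(1-q_Q)k_0^2\,\widehat{\mathcal Q}\preceq S\preceq\sigma\|b\|^2\widehat{\mathcal Q}=\beta\widehat S .
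$$

This forces $\beta>1$, and $\alpha\le\sigma\|a\|<1$. □

**THEOREM 2.2.** *Let $\widehat A,\widehat S\succ0$ satisfy (2.3) with $0<\alpha\le1$, as they do in Theorem 2.1. Then $\mathcal D$ defines a scalar product in which $\widehat{\mathcal K}^{-1}\mathcal K$ is symmetric and positive definite. All eigenvalues of $\widehat{\mathcal K}^{-1}\mathcal K$ lie in $[\alpha/(1+\alpha),\,2\beta]$. In particular,*

$$
\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\le2(1+\alpha)\frac\beta\alpha\le4\,\frac\beta\alpha<\frac{(1+\sqrt5)^2}{2}\,\frac\beta\alpha .
\tag{2.4}
$$

*Proof.* By (2.3), $E$ and $C$ are positive definite, and hence so is $\mathcal D$. The matrix

$$\mathcal D\widehat{\mathcal K}^{-1}\mathcal K=\mathcal D-\mathcal D\widehat{\mathcal K}^{-1}\mathcal D$$

is symmetric. It remains to compare $N=z^\top\mathcal D\widehat{\mathcal K}^{-1}\mathcal Kz$ with $\|z\|_{\mathcal D}^2=\|x\|_E^2+\|q\|_C^2$ for arbitrary $z=(x,q)$.

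*The identity.* Define $w$, $v$ and $r$ by

$$
\widehat Aw=Ex,\qquad Bw=\widehat Sv+Cq=Sr .
\tag{2.5}
$$

Then $w_0=w-\widehat A^{-1}B^\top r$ belongs to $\ker B$ and is $\widehat A$-orthogonal to $w-w_0$, so that

$$
\|w\|_{\widehat A}^2=\|w_0\|_{\widehat A}^2+\|r\|_S^2 .
\tag{2.6}
$$

We have $\mathcal Dz=(\widehat Aw,\;Bw-\widehat Sv)$, and multiplication by $\widehat{\mathcal K}$ confirms that $\widehat{\mathcal K}^{-1}\mathcal Dz=(w-\widehat A^{-1}B^\top v,\;v)$. The Euclidean product of these two vectors is $\|w\|_{\widehat A}^2-\|v\|_{\widehat S}^2$. Hence

$$
N=\|x\|_E^2-\|w\|_{\widehat A}^2+\|q\|_C^2+\|v\|_{\widehat S}^2 .
\tag{2.7}
$$

*The estimates.* Test the first equation in (2.5) with $w$ and $w_0$, and the last one with $r$ and $v$. The Cauchy–Schwarz inequality gives

$$\|w\|_{\widehat A}^2=w^\top Ex\le\|w\|_{\widehat A}\,\|x\|_E, \tag{2.8a}$$

$$\|w_0\|_{\widehat A}^2=w_0^\top Ex\le\|w_0\|_{\widehat A}\,\sqrt{1-\alpha}\,\|x\|_E, \tag{2.8b}$$

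$$\|r\|_S^2=r^\top\widehat Sv+r^\top Cq\le\|r\|_S\,\big(\|v\|_{\widehat S}^2+\|q\|_C^2\big)^{1/2}, \tag{2.8c}$$

$$\|v\|_{\widehat S}^2=v^\top Sr-v^\top Cq\le\|v\|_{\widehat S}\,\big(\sqrt\beta\,\|r\|_S+\sqrt{\beta-1}\,\|q\|_C\big). \tag{2.8d}$$

The four lines use, in turn, $E\preceq\widehat A$; $E\preceq(1-\alpha)\widehat A$ on $\ker B$; $\widehat S+C=S$; and $S\preceq\beta\widehat S$, $C\preceq(\beta-1)\widehat S$. In each line we cancel the common factor. The resulting inequality is trivial if that factor is zero.

*Lower bound.* By (2.7) and (2.8a), $N\ge\|q\|_C^2$. By (2.6), (2.8b) and (2.8c),

$$
N=\big(\|x\|_E^2-\|w_0\|_{\widehat A}^2\big)+\big(\|q\|_C^2+\|v\|_{\widehat S}^2-\|r\|_S^2\big)\ge\alpha\|x\|_E^2 .
$$

Together these give $\|z\|_{\mathcal D}^2\le(1+1/\alpha)N$.

*Upper bound.* By (2.6) and (2.8a), $\|r\|_S\le\|x\|_E$. Thus (2.8d) yields $\|v\|_{\widehat S}^2\le(2\beta-1)\|z\|_{\mathcal D}^2$, and

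$$N\le\|z\|_{\mathcal D}^2+\|v\|_{\widehat S}^2\le2\beta\|z\|_{\mathcal D}^2 .\qquad\square$$

**REMARK 2.3.** *The decisive step is to split the auxiliary vector $w$, rather than $x$, along $\ker B$. Its two components are then controlled separately, one by $x$ and one by $(v,q)$, and no cross term involving $A$ arises. Inequality (2.8c) is the familiar extremal property of the parallel sum of two matrices [1].*

## 3. Application to Constrained Optimal Control Problems.

The problems in [6] minimize $\frac12\|y-y_d\|^2+\frac\nu2\|u\|^2$ subject to $-\Delta y+y=u$ with homogeneous Neumann conditions. The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded and Lipschitz, and $\nu>0$. In this section, norms and scalar products without subscript are those of $L^2(\Omega)$.

There are three variants: bounds on $u$ (CC), bounds on $\varepsilon u+y$ (MC), and a Moreau–Yosida penalty with weight $1/\varepsilon$ for bounds on $y$ (MY), where $\varepsilon>0$. For an active set $\mathcal A$, each Newton step is a saddle point problem with the forms

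$$
a\big((y,u),(y',u')\big)=(y,y')+\rho\,(y,y')_{L^2(\mathcal A)}+\nu\,(u,u'),
$$

$$
b\big((y,u),(p,\xi)\big)=(y,p)_{H^1}-(u,p)+(\delta y+\eta u,\xi).
$$

The parameters $(\rho,\delta,\eta)$ are listed in Lemma 3.1. The spaces are $X=Y\times U$ and $Q=Y\times Z$, with $Y=H^1(\Omega)$ and $U=L^2(\Omega)$. We have $Z=L^2(\mathcal A)\subset U$ for (CC) and (MC), and $Z=\{0\}$ for (MY).

**Discretization.** Both $Y$ and $U$ are replaced by the space of continuous piecewise linear functions on a simplicial mesh of $\Omega$, each with its own norm. Let $h$ be the largest element diameter, $\{\varphi_i\}$ the nodal basis, and $M_h$ the mass matrix. Now $\mathcal A$ is a set of nodes, and $P_{\mathcal A}$ selects the corresponding vector entries. For (CC) and (MC) we take

$$Z=\{\xi\in U:(\xi,\varphi_i)=0\text{ for all }i\notin\mathcal A\}.$$

In the coordinates $\mu_i=(\xi,\varphi_i)$, $i\in\mathcal A$, the $L^2$ scalar product on $Z$ has the matrix $P_{\mathcal A}M_h^{-1}P_{\mathcal A}^\top$. This is exactly the discretization of [6]. For (MY), the term $(y,y')_{L^2(\mathcal A)}$ is represented by $\chi M_h\chi$ with $\chi=P_{\mathcal A}^\top P_{\mathcal A}$.

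Conditions (1.2) express that $a$ is symmetric, nonnegative, bounded and coercive on $\ker B$, and that $b$ is bounded and satisfies the inf-sup condition. The next lemma merges Lemmas 3.1, 3.4 and 3.5 of [6] and uses the same test functions.

**LEMMA 3.1.** *For every active set, these conditions hold with $\alpha_0=\nu/2$ and the constants below, both for the continuous and for the discrete problems. For the discrete problem (MY), we assume $h\le\sqrt2$.*

| | $(\rho,\delta,\eta)$ | $\lVert a\rVert$ | $\lVert b\rVert$ | $k_0$ |
|---|---|---|---|---|
| (CC) | $(0,0,1)$ | $\max\{1,\nu\}$ | $\sqrt3$ | $1/2$ |
| (MC) | $(0,1,\varepsilon)$ | $\max\{1,\nu\}$ | $\sqrt{3+\varepsilon^2}$ | $\min\{1,\varepsilon\}$ |
| (MY) | $(1/\varepsilon,0,0)$ | $\max\{1+1/\varepsilon,\nu\}$ | $\sqrt2$ | $1$ |

*Proof.* The form $a$ is symmetric and nonnegative, and its value on $x=(y,u)$ is at most $(1+\rho)\|y\|_{H^1}^2+\nu\|u\|^2$. Only the discrete penalty term needs a comment. Let $M_L$ be the diagonal lumped mass matrix and $\vec y$ the nodal vector of $y$. The element mass matrices give

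$$
0\le\vec y^\top(M_L-M_h)\vec y=\sum_T\frac{|T|}{(d+1)(d+2)}\sum_{i<j}(y_i-y_j)^2\le\frac{h^2}{2}\|\nabla y\|^2,
$$

where $i,j$ run over the vertices of the element $T$. Hence $\chi M_h\chi\preceq\chi M_L\chi\preceq M_L$, and $\vec y^\top M_L\vec y\le\|y\|_{H^1}^2$ for $h\le\sqrt2$.

If $x=(y,u)\in\ker B$, testing with $(p,\xi)=(y,0)$ gives $\|y\|_{H^1}\le\|u\|$. Thus $a(x,x)\ge\nu\|u\|^2\ge\frac\nu2\|x\|_X^2$.

Estimating $b$ term by term bounds its norm by the Frobenius norm of $\left(\begin{smallmatrix}1&1\\ \delta&\eta\end{smallmatrix}\right)$. Finally, the choice $(y,u)=(p,\xi)$ is admissible and preserves the norm. It gives

$$
b\big((p,\xi),(p,\xi)\big)=\|p\|_{H^1}^2-(1-\delta)(p,\xi)+\eta\|\xi\|^2\ge k_0\big(\|p\|_{H^1}^2+\|\xi\|^2\big)
$$

in each of the three cases. □

**COROLLARY 3.2.** *Consider the discrete problems of Lemma 3.1, and assume (1.3). Let $\sigma=s/\|a\|$ and $\tau=t/k_0^2$, where $0<s<1$ and $t(1-q_X)(1-q_Q)>1$. Then*

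$$\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\le\frac{4t}{s(1-q_X)}\,\Gamma,$$

*where*

$$
\Gamma_{\rm CC}=\frac{24\max\{1,\nu\}}{\nu},\qquad
\Gamma_{\rm MC}=\frac{2(3+\varepsilon^2)\max\{1,\nu\}}{\nu\,\min\{1,\varepsilon\}^2},\qquad
\Gamma_{\rm MY}=\frac{4\max\{1+1/\varepsilon,\nu\}}{\nu}.
$$

*Proof.* Apply Theorems 2.1 and 2.2, with $\Gamma=(\|a\|/\alpha_0)(\|b\|/k_0)^2$. □

None of these quantities exceeds its counterpart in [6]. In particular, we recover the orders $\varepsilon^{-2}$ for (MC) and $\varepsilon^{-1}$ for (MY).

## 4. Sharpness of the Estimates.

This section is not needed for the results above. It shows that one weight in (2.8c), together with keeping the negative square in the upper estimate, gives the optimal bounds. For $0<\alpha\le1<\beta$, set

$$
\pi(\lambda)=\lambda^2-\beta(1+\alpha)\lambda+\alpha\beta .
$$

Since $\pi(0)>0>\pi(1)$, the smaller root $\lambda_-$ of $\pi$ lies in $(0,1)$. Set also $\lambda_+=\beta+\sqrt{\beta^2-\beta}$. The upper bound $\lambda_+$ is due to [9, 11].

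**PROPOSITION 4.1.** *Under the assumptions of Theorem 2.2, all eigenvalues of $\widehat{\mathcal K}^{-1}\mathcal K$ lie in $[\lambda_-,\lambda_+]$.*

*Proof.* We keep the notation of the proof of Theorem 2.2. By (2.8d) and $\|r\|_S\le\|w\|_{\widehat A}\le\|x\|_E$,

$$
\|v\|_{\widehat S}^2-\|w\|_{\widehat A}^2\le(\beta-1)\|z\|_{\mathcal D}^2+2\sqrt{\beta^2-\beta}\,\|x\|_E\|q\|_C\le(\lambda_+-1)\|z\|_{\mathcal D}^2 .
$$

Hence $N\le\lambda_+\|z\|_{\mathcal D}^2$ by (2.7).

For the lower bound, let $\lambda=\lambda_-$ and $\theta=\beta(1-\lambda)/(\beta-\lambda)\in(0,1)$. The equation $\pi(\lambda)=0$ says that $\alpha\theta=\lambda$. From $\widehat S\succeq S/\beta$ we get

$$\widehat S+\frac{C}{1-\lambda}=\frac{S-\lambda\widehat S}{1-\lambda}\preceq\frac S\theta .$$

The Cauchy–Schwarz inequality in (2.8c), with weight $1-\lambda$ on the second term, therefore gives

$$\theta\|r\|_S^2\le\|v\|_{\widehat S}^2+(1-\lambda)\|q\|_C^2 .$$

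Using (2.7), (2.6), (2.8a) and (2.8b), we conclude that

$$
N-\lambda\|z\|_{\mathcal D}^2\ge(1-\lambda)\|x\|_E^2-(1-\theta)\|w\|_{\widehat A}^2-\theta\|w_0\|_{\widehat A}^2\ge(\alpha\theta-\lambda)\|x\|_E^2=0 .\qquad\square
$$

**EXAMPLE 4.2** (Both endpoints are optimal). Let $0<\alpha<1<\beta$ and $0<s<1$. Take

$$
\widehat A=I_3,\qquad\widehat S=I_2,\qquad
B=\sqrt\beta\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix},\qquad
A=cc^\top,\qquad c=\big(\sqrt\alpha,\ \sqrt{s(1-\alpha)},\ 0\big)^\top .
$$

The assumptions of Theorem 2.1 hold, with these values of $\alpha$ and $\beta$, for

- identity matrices $\mathcal X,\widehat{\mathcal X},\mathcal Q,\widehat{\mathcal Q}$ and $q_X=q_Q=0$;
- $\|a\|=c^\top c<1$, $\alpha_0=\alpha$ and $\|b\|=k_0=\sqrt\beta$;
- $\sigma=\tau=1$.

The matrix $\mathcal K-\lambda\widehat{\mathcal K}$ decouples into blocks for $(x_1,x_2,q_1)$ and $(x_3,q_2)$. In the limit $s\to1$, their determinants are

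$$
(\lambda-1)\,\pi(\lambda)\qquad\text{and}\qquad-(\lambda^2-2\beta\lambda+\beta).
$$

Since $\widehat{\mathcal K}$ does not depend on $s$, continuity of the eigenvalues and Proposition 4.1 show that the extreme eigenvalues tend to $\lambda_-$ and $\lambda_+$. For $\alpha=1$, the second block alone has the eigenvalues $\lambda_\pm$ and satisfies (2.3).

As $\beta\to\infty$, we have $\lambda_-\to\alpha/(1+\alpha)$ and $\lambda_+/\beta\to2$. Thus the factor $2(1+\alpha)$ in (2.4) cannot be replaced by a smaller function of $\alpha$ alone. Letting $\alpha\to1$ shows that $4$ is the smallest absolute constant.

## 5. Concluding Remarks.

**Summary and Conclusions.** The condition number estimate of [6, 9] follows from the identity (2.7) and the four inequalities (2.8). The assumptions are unchanged, and the constant improves from $3+\sqrt5$ to $4$. By Example 4.2, no analysis that uses only $\alpha$ and $\beta$ can improve on the interval of Proposition 4.1.

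**Outlook.** In the proof of Theorem 2.2, semidefiniteness of $A$ enters only through (2.8a). An extension to the indefinite leading blocks of nonlinear control problems, an issue raised in [6], would have to replace this one inequality. That case is not treated here.
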